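\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\n}[1]{\left\lVert#1\right\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\Hyp}{\mathcal H_n}
\newcommand{\Risk}{\mathcal R_S}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1)}}

\begin{document}

\title{The Computational Complexity of Testing Algebraic Complete Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time needed to test whether a data set in $\R^n$ lies near a real algebraic complete intersection of dimension $l$, degree at most $d$, and condition number at most $k$. The known procedure searches a grid of polynomial systems, and we show that such a search is essentially optimal. For all fixed $l\ge1$ and $d\ge2$, and for $k$ larger than a fixed power of $n$, the problem can be solved in time $\min\{k,2^n\}^{O(n^{d+1})}$. Under the Exponential Time Hypothesis, it cannot be solved in time $\min\{k,2^n\}^{o(n^{d+1}/\log n)}$. When $k$ is a sufficiently large constant, the problem is still NP-hard, and the same hypothesis excludes time $2^{o(n^d)}$. The lower bounds hold at a tolerance inverse polynomial in $nk$, and survive polynomial relaxations of both the tolerance and the condition number. The proof constructs finite sets that force every complete intersection through them to contain a prescribed family of arcs, along which regularity encodes a satisfiability problem.
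\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Motivation}

Many methods of data analysis presuppose that high-dimensional observations lie close to a low-dimensional manifold. Fefferman, Mitter, and Narayanan \cite{FMN} showed that this \emph{manifold hypothesis} can be tested within the class of manifolds of bounded volume and reach bounded from below. Lerario, Roos Hoefgeest, Scolamiero, and Tamai \cite{LRST} considered instead real algebraic varieties of bounded degree. They reduced the test to a semialgebraic decision problem, and left the design of a more efficient algorithm to future work.

Tamai \cite{Tamai} then gave an explicit test for the class $\Hyp(l,d,k)$ of complete intersections of dimension $l$, degree at most $d$, and condition number at most $k$. For fixed $l$ and $d$, and at tolerance $\varepsilon<1$, it uses $(nk/\varepsilon)^{O(n^{d+1})}$ arithmetic operations and evaluations of tensor norms \cite[Theorem 9.1.2 and Appendix B]{Tamai}. The exponent is the number of coefficients of a polynomial system, because in the worst case the test inspects a net of all systems.

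There are reasons to hope for much more. The equations that nearly vanish on the data can be found by linear algebra, and the regularity of a given system can be checked in time $2^{O(n)}$. It only remains to select $n-l$ equations that form a regular system. We show that this selection alone can cost essentially as much as the exhaustive search, already for curves cut out by quadrics.

\subsection{The Main Result: Exhaustive Search Is Essentially Optimal}
We work in the unit disk $D^n$, and we fix $l\ge1$ and $d\ge2$. (For $d=1$ the problem is solved by principal component analysis.) The precise definition of $\Hyp(l,d,k)$ is recalled in Section \ref{sec:prel}. A \emph{data set} is a non-empty finite set $S$ of rational points of norm at most $1/2$, and its risk is
$$\Risk(Z):=\frac1{|S|}\sum_{y\in S}\dist(y,Z)^2 .$$

\begin{defn}
Let $\gamma\ge1$ be an integer. A \emph{$\gamma$--tester} is an algorithm that receives a data set $S$, an integer $k\ge2$, and a rational $\varepsilon>0$, and returns a true statement among the following two:
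\begin{enumerate}[label=(\Alph*)]
\item some $Z\in\Hyp(l,d,(nk)^\gamma)$ satisfies $\Risk(Z)\le(nk)^\gamma\varepsilon$;
\item no $Z\in\Hyp(l,d,k)$ satisfies $\Risk(Z)\le\varepsilon$.
\end{enumerate}
\end{defn}

For large $\gamma$ this asks for less than \cite[Theorem 1.1.1]{Tamai}, where the losses do not depend on $n$ and a manifold is returned. Running times refer to Turing machines, and we suppress factors polynomial in the length of the input. We write ETH for the Exponential Time Hypothesis \cite{IPZ}.

\begin{thm}\label{thm:main}
There is a constant $C_0=C_0(l,d)$ with the following property. Let $k=k(n)\ge n^{C_0}$ be computable in time polynomial in $n$, with $\log k(n+1)=O(\log k(n))$, and set $\kappa:=\min\{\log_2k,n\}$. On inputs with this value of $k$:
\begin{enumerate}[label=(\roman*)]
\item for a universal $\gamma$, there is a $\gamma$--tester with running time $2^{O(n^{d+1}\kappa)}$;
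\item under ETH, for no $\gamma$ is there a $\gamma$--tester with running time $2^{o(n^{d+1}\kappa/\log n)}$;
\item for every $\gamma$, the task of a $\gamma$--tester is $\Sigma_2^p$--hard.
\end{enumerate}
\end{thm}

For $k$ polynomial in $n$, the optimal exponent thus lies between the orders $n^{d+1}$ and $n^{d+1}\log n$. The problem remains hard when all three parameters of the hypothesis class are fixed.

\begin{thm}\label{thm:const}
There is a constant $k_0=k_0(l,d)$ such that, for every fixed $k\ge k_0$ and every $\gamma$, the task of a $\gamma$--tester is NP-hard. Under ETH it cannot be carried out in time $2^{o(n^d)}$.
\end{thm}

At the other extreme we obtain the complexity of an interpolation problem in which no condition number appears.

\begin{cor}\label{cor:exact}
Whether a data set lies in the zero set of $n-l$ polynomials of degree at most $d$ forming a regular system on $D^n$ can be decided in time $2^{O(n^{d+2})}$. Under ETH it cannot be decided in time $2^{o(n^{d+2}/\log n)}$.
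\end{cor}

In all our reductions the positive instances lie \emph{exactly} on a member of $\Hyp(l,d,k)$. A test based on samples can be run on the uniform measure on $S$, so the time lower bounds also apply to such tests, under the randomized version of ETH. Two questions remain open. For constant $k$, there is a gap between the exponent $n^d$ and the upper bound $n^{d+1}\log n$. Moreover, our reductions use $\varepsilon=(nk)^{-O(1)}$, and do not cover a tolerance independent of $n$.

We know of no earlier computational lower bound for this testing problem. G\"afvert \cite{Gafvert} studied the algebraic degree of the problem of fitting a variety. Bassik \cite{Bassik} proved that it is NP-complete to select a square subsystem from a given list of equations while preserving the solutions. That result does not apply here, since a tester may take arbitrary linear combinations of all the equations satisfied by the data. The same freedom prevents a direct use of the hardness of tensor norms \cite{HL}. Encoding constraints by signs of determinants is an idea familiar from the work of Mn\"ev \cite{Mnev} and Shor \cite{Shor}. Our upper bounds follow quickly from \cite{Tamai} and from quantifier elimination, whose use was proposed in \cite{LRST}. The lower bounds are the contribution of this paper.

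The paper has two parts. Part I proves a geometric realization result, Theorem \ref{thm:real}. Part II derives the complexity bounds from it.

\subsection{Part I: Rigid Data Sets}
We construct a data set $S$ whose space $W$ of equations of degree at most $d$ is known explicitly. It consists of a fixed system together with the coefficients of one arbitrary $d$--linear map, which we call a \emph{table}. Every system in $W$ vanishes on a prescribed family of arcs. If the system is regular, a certain determinant keeps its sign along each arc, and this determinant is linear in a block of coordinates that we control.

The main difficulty is to keep $W$ this small, since an equation of degree less than $d$ would contribute its multiples to $W$. We therefore replace each intended equation $E_i=0$ by $E_i=\nu_i(\omega)$, where $\nu_i$ is a form of degree $d$ in private auxiliary variables taking finitely many values. This makes the system rigid, while its zero set remains explicit enough to bound the condition number independently of $n$.

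\subsection{Part II: Encoding and Complexity Bounds}
For a system in normal form, the determinant reads entries of the table. Suitable arcs force the values that are read to be close to integers, to be consistent with each other, and to avoid forbidden triples. A table has order $n^{d+1}$ entries, and a large condition number $k$ allows order $\kappa$ bits in each. A clause takes order $\log n$ bits to describe, which gives the exponent in Theorem \ref{thm:main}. When $k$ is constant the table must have bounded operator norm, and we store order $n^d$ bits in it using nearly orthogonal vectors.

\section{Preliminaries}\label{sec:prel}

\subsection{Complete Intersections and Condition Number}
Norms of vectors are Euclidean, and norms of linear and multilinear maps are operator norms. For a polynomial map $P:\R^n\to\R^{n-l}$, set
$$\n P_{C^2}:=\max_{D^n}\sqrt{\n P^2+\n{\Jac P}^2+\n{D^2P}^2},\qquad
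\delta(P):=\min_{D^n}\sqrt{\n P^2+\sigma_{\min}(\Jac P)^2},$$
where $\sigma_{\min}$ is the $(n-l)$--th singular value. The norm $\n P_{C^1}$ omits the second derivative. The system is \emph{regular} if $\delta(P)>0$, and its \emph{condition number} is $K(P):=\n P_{C^2}/\delta(P)$; see \cite{LS} and \cite[Proposition 4.1.1]{Tamai}. The class $\Hyp(l,d,k)$ consists of the sets $Z(P)\cap D^n$, where $\deg P\le d$, $K(P)\le k$, and $P$ has a zero in the interior of $D^n$. We use the elementary bounds
\begin{equation}\label{eq:basic}
|\delta(P)-\delta(Q)|\le\n{P-Q}_{C^1},\qquad \n{P(y)}\le\n P_{C^2}\dist(y,Z(P)\cap D^n)\quad(y\in D^n).
\end{equation}

For a polynomial map $\varphi$ of degree at most $d$, let $\n\varphi_*$ be the maximum of $\n\varphi$ on the unit disk. On a disk of radius $R\ge1$, the map $\varphi$ and its first two derivatives are bounded by $C_dR^d\n\varphi_*$. This follows by restricting to lines, to bound the homogeneous parts, and then polarizing. The constant does not depend on the number of variables or of components.

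\subsection{Satisfiability and Real Decision Problems}
We write $[N]=\{1,\dots,N\}$. A \emph{pattern list} of size $N$ is a non-empty list of at most $N$ tuples $(i_1,i_2,i_3;\beta)\in[N]^3\times\{0,1\}^3$, in which every index occurs at most nine times in each position. It is \emph{satisfiable} if there are maps $\sigma_1,\sigma_2,\sigma_3:[N]\to\{0,1\}$ such that $(\sigma_1(i_1),\sigma_2(i_2),\sigma_3(i_3))\ne\beta$ for every pattern.

\begin{lem}\label{lem:sat}
Satisfiability of pattern lists is NP-hard. Under ETH it cannot be decided in time $2^{o(N)}$.
\end{lem}
\begin{proof}
Both statements hold for 3-CNF formulas with $N$ clauses \cite{IPZ}. Replacing each variable by a cycle of implications, we may assume that it occurs in at most three clauses. Repeat literals so that every clause has three, and record its variables and their falsifying values as a pattern. For each variable $i$, add the six patterns $(i,i,i;\beta)$ with $\beta$ non-constant. The size grows by a constant factor.
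\end{proof}

\begin{thm}[{Renegar \cite[Theorem 1.1]{Renegar}}]\label{thm:QE}
Consider a prenex sentence over the reals with a bounded number of quantifier blocks, of sizes $n_1,\dots,n_b$. Suppose that it involves a bounded number of integer polynomials of bounded degree. Then it can be decided in time $2^{O(n_1\cdots n_b)}$, up to a factor polynomial in the bit length of the coefficients.
\end{thm}

\bigskip
\begin{center}{\Large\bf Part I}\\[0.2cm]{\large Rigid Data Sets}\end{center}
\addcontentsline{toc}{part}{Part I: Rigid Data Sets}

\section{Query Families and the Realization Theorem}

Fix integers $m,B\ge2$. The first controls dimensions and the second controls norms. Implied constants depend only on $l$, $d$, and the constants in the next definition, which in our applications depend only on $d$. In particular, a bound $B^{O(1)}$ is independent of $m$ and $n$.

\begin{defn}
A \emph{circuit} with input $a$ is a sequence
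$$z_j=\varphi_j(a,z_1,\dots,z_{j-1}),\qquad 1\le j\le J,$$
where $J=O(1)$, all vectors have $O(m)$ coordinates, and each $\varphi_j$ is a polynomial map with rational coefficients, degree at most $d$, and $\n{\varphi_j}_*\le B^{O(1)}$. It \emph{computes} the map $a\mapsto z_J$.

A set $\mathcal A$ of $0/1$ vectors is \emph{recognized} if each element has at most $B$ ones, and a circuit computes a map $V$ with $V=0$ on $\mathcal A$ and $\n V\ge1$ at all other integer points.
\end{defn}

Maps computed by circuits are closed under a bounded number of sums, compositions, inner products, and multiplications by scalar outputs.

A \emph{table} is a $d$--linear map $T:(\R^m)^d\to\R^m$. A \emph{query} is a triple $q=(x,s,r)$ with
$$x=(x^{(1)},\dots,x^{(d-1)})\in(\R^m)^{d-1},\qquad s\in\R^m,\qquad r=(r_0,r')\in\R\times\R^m.$$
The answer of the table to the query is
$$\Phi_T(q):=r_0+\langle s,T(x,r')\rangle .$$

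\begin{defn}
A \emph{query family} consists of a recognized set $\mathcal A$ and of circuits computing two queries $q^-(a),q^+(a)$, whose $x$--components $x^\pm(a)$ are $0/1$ vectors for $a\in\mathcal A$. We put
$$q(a,t):=(1-t)q^-(a)+tq^+(a),\qquad\Gamma:=\{q(a,t)\mid a\in\mathcal A,\ 0\le t\le1\}.$$
\end{defn}

\begin{thm}[Realization]\label{thm:real}
There is a constant $C$ with the following property. From the circuits of a query family and an integer $n\ge Cm$ one can compute a data set $S\subseteq\R^n$, in time polynomial in $n$, $\log B$, and the length of the circuits, such that:
\begin{enumerate}[label=(\roman*)]
\item if a table $T$ satisfies $\n T\le B$ and $|\Phi_T|\ge1/B$ on $\Gamma$, then $S$ is contained in a member of $\Hyp(l,d,B^C)$;
\item if, for any $k'$, some $Z\in\Hyp(l,d,k')$ satisfies $\Risk(Z)\le(nB)^{-C}(k')^{-2}$, then there is a polynomial $\Phi(x,s,r)$, homogeneous linear in $r$, with no zero on $\Gamma$.
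\end{enumerate}
\end{thm}

The proof occupies the next two sections.

\section{Construction of the Data Set}

\subsection{Two Interpolation Estimates}
Let $|f|$ be the largest absolute value of a coefficient of the polynomial $f$. In a space of dimension at most $n$, let $\Sigma$ be the set of vectors with non-negative integer entries of sum at most $d$. Newton's interpolation formula
$$f(y)=\sum_{\alpha\in\Sigma}(\Delta^\alpha f)(0)\binom y\alpha,$$
where $\Delta^\alpha$ is the iterated forward difference, gives $|f|\le n^{O(1)}\max_{y\in\Sigma}|f(y)|$ whenever $\deg f\le d$.

A \emph{tower} is a set of tuples $(y_1,\dots,y_b)$, with $b=O(1)$, in which each block $y_j$ ranges over an affine image of $\Sigma$ that may depend on $y_1,\dots,y_{j-1}$. We require these affine maps and their inverses to have coefficients bounded by $(nB)^{O(1)}$.

\begin{lem}\label{lem:tower}
If $\deg f\le d$ and $U$ is a tower, then $|f|\le(nB)^{O(1)}\max_{y\in U}|f(y)|$.
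\end{lem}
\begin{proof}
Fix $y_1,\dots,y_{b-1}$. Newton's formula, after an affine substitution, bounds the coefficients of $f$ as a polynomial in $y_b$. These coefficients are polynomials of degree at most $d$ in the earlier blocks, and we conclude by induction on $b$.
\end{proof}

We now introduce the auxiliary variables $\omega$. Put $G:=8d^2+d$. For each index $i$ in a finite set, reserve $2G$ \emph{groups} of $d$ variables, all groups being disjoint. Let $\pi_{i,h}$ be the product of the variables in the $h$--th group of $i$, and define
$$\nu_i(\omega):=\sum_{h=1}^G\pi_{i,h}-\sum_{h=G+1}^{2G}\pi_{i,h}.$$
We call the first $G$ groups positive and the others negative. There may be further variables belonging to no group, with at most $n$ variables in total. A \emph{grid vector} is a vector with entries in $\{0,\dots,d-1\}$. For an integer vector $c$ with all $|c_i|\le8d^2$, let $\Omega(c)$ be the set of grid vectors $\omega$ that satisfy $\nu(\omega)=c$ and have at most $2d+d\sum_i|c_i|$ non-zero entries.

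Call a polynomial in $\omega$ \emph{reduced} if it has degree at most $d$ and contains none of the monomials $\omega_j^d$ and $\pi_{i,1}$. The next lemma says that $\Omega(c)$ satisfies only the obvious equations of degree at most $d$. It is analogous to the unique representation of functions on a slice of the Boolean cube \cite{Filmus}.

\begin{lem}\label{lem:slice}
Every reduced $f$ satisfies $|f|\le n^{O(1)}\max_{\omega\in\Omega(c)}|f(\omega)|$.
\end{lem}
\begin{proof}
Call a number small if it is bounded by the right-hand side, for a suitable exponent.

\step{I} Let $\omega^\alpha$ be a non-constant monomial of $f$ that is not a group product. Then all $\alpha_j\le d-1$, and the support of $\alpha$ meets at most $d$ groups and contains none. For each $i$, choose $|c_i|$ groups of $i$ that have the sign of $c_i$ and avoid this support, and set their variables to $1$. Let $\omega_j$ range over $\{0,\dots,\alpha_j\}$ on the support, and set all other variables to $0$. The product of every group meeting the support vanishes on the resulting box, which is therefore contained in $\Omega(c)$.

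Apply $\Delta^\alpha$ on this box. It annihilates $\omega^\beta$ unless $\beta\ge\alpha$. It also annihilates all group products, since those divisible by $\omega^\alpha$ vanish on the box. It sends $\omega^\alpha$ to $\alpha!$, and every other monomial of $f$ to a number of size $O(1)$. By downward induction on the degree, which takes at most $d$ steps, the coefficients of all such monomials $\omega^\alpha$ are small.

\step{II} Up to small coefficients, we now have $f=f_0+\sum f_{i,h}\pi_{i,h}$. Fix $i$ and $h\le G<h'$. Realize $c$ as above, without using the groups $(i,h)$ and $(i,h')$. Switching both of these groups from $0$ to $1$ gives another point of $\Omega(c)$, so $f_{i,h}+f_{i,h'}$ is small. Since $f_{i,1}=0$, every $f_{i,h}$ is small, and then so is $f_0$.
\end{proof}

\subsection{The Polynomial Systems}
Fix a query family. The first variables are $t\in\R^l$, $x\in(\R^m)^{d-1}$, and $z_0=(a,b,g)$, where $a$ has the length of the elements of $\mathcal A$, $b$ has the length of $x$, and $g$ is a scalar. Write $q(a,t_1)=(\tilde x,\tilde s,\tilde r)$, and put
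$$V^*:=\big(V(a),\ g-1,\ b-x^+(a)+x^-(a),\ x-t_1b-x^-(a)\big).$$
For an integer $\Lambda=B^{O(1)}$ to be chosen, take a circuit $z_j=\varphi_j(t,z_0,x,z_1,\dots,z_{j-1})$ whose output $z_J=(s,r)$ is
\begin{equation}\label{eq:output}
s=\tilde s,\qquad r'=g\,\tilde r',\qquad r_0=\tilde r_0+\Lambda\n{V^*}^2 .
\end{equation}
Its depth and dimensions do not depend on $\Lambda$.

From now on we treat $u:=(t,z_0,x,z_1,\dots,z_J)$ as a tuple of independent variables. The query $q(u):=(x,s,r)$ is then a subset of the coordinates of $u$. For a rational $\lambda>0$ to be chosen, define
$$E(u):=\Big(z_0,\ x-t_1b,\ \frac{z_1-\varphi_1}\lambda,\ \dots,\ \frac{z_J-\varphi_J}\lambda\Big).$$
This map is triangular: $u$ can be recovered from $t$ and $E(u)$, one block at a time.

Next, introduce variables $v=(\zeta,\xi,\eta)\in\R\times\R^m\times\R^m$. For a table $T$, define the square matrix $M_T(u)$ by
$$M_T(u)v:=\big(r_0\zeta+\langle s,\eta\rangle,\ \ \xi-\zeta r',\ \ \eta-T(x,\xi)\big).$$
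The equation $M_T(u)v=(c_0,c_1,c_2)$ is equivalent to
\begin{equation}\label{eq:solve}
\xi=c_1+\zeta r',\qquad\eta=c_2+T(x,\xi),\qquad\Phi_T(q(u))\,\zeta=c_0-\langle s,c_2+T(x,c_1)\rangle .
\end{equation}

Finally, attach one form $\nu_i$ to each component of $E$ and to each component of $M_Tv$. Denote the two resulting maps by $\nu'$ and $\nu''$. Let $\chi(y)=y(y-1)\cdots(y-d+1)$ act coordinatewise, and define
\begin{equation}\label{eq:system}
F_T(u,v,\omega):=\big(\chi(\omega),\ \ E(u)-\nu'(\omega),\ \ M_T(u)v-\nu''(\omega)\big).
\end{equation}
So far there are $O(m)$ variables. We add variables $\omega_j$ belonging to no group until there are exactly $n$. Then $F_T$ has $n-l$ components, all of degree at most $d$. We write $M_0$ and $F_0$ when $T=0$.

\subsection{Data Points and Query Points}
Put $t^*=(\frac12,\dots,\frac12)$. Let $U$ be the set of all $u$ with
$$t\in t^*+\tfrac1{8d}\Sigma,\qquad z_0\in8d\,\Sigma,\qquad x\in\Sigma,\qquad z_j\in\varphi_j+\lambda\Sigma\quad(1\le j\le J).$$
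For $u\in U$, the vector $E(u)$ has $O(1)$ non-zero entries, all integers of absolute value at most $8d^2$. Moreover $g\neq1$, so $V^*\ne0$. The \emph{data points} are the points $(u,v,\omega)$ such that
\begin{equation}\label{eq:data}
u\in U,\qquad M_0(u)v\in\Sigma,\qquad x^{(1)}\otimes\dots\otimes x^{(d-1)}\otimes\xi=0,
\end{equation}
and $\omega\in\Omega\big(E(u),M_0(u)v\big)$. We denote their set by $S$. The last condition in \eqref{eq:data} gives $T(x,\xi)=0$. Hence $F_T$ vanishes on $S$ for every table $T$.

For $a\in\mathcal A$ and $t_1\in[0,1]$, we define a \emph{query point} by
$$t=(t_1,\tfrac12,\dots,\tfrac12),\quad z_0=(a,\,x^+(a)-x^-(a),\,1),\quad x=\tilde x,\quad z_j=\varphi_j,\quad v=0 .$$
Here $E(u)=(z_0,x^-(a),0)$ has entries in $\{0,\pm1\}$. For each non-zero entry we set one group of the appropriate sign to $1$, and we set all other $\omega_j$ to $0$. At this point $F_T=0$ for every $T$, and $q(u)=q(a,t_1)$. Since $d\ge2$, also $\Jac\nu''=0$ there.

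\subsection{Choice of the Constants}
We choose rational constants $\rho,R_1,\Lambda,\lambda,R_2$, in this order. Each of them is a fixed positive or negative power of $B$.

Choose $\rho\le1/8$ so that
\begin{equation}\label{eq:rho}
|\Phi_T(q(a,t_1))-\Phi_T(q(a,t_1'))|\le\frac1{2B}
\end{equation}
whenever $a\in\mathcal A$, $\n T\le B$, $t_1'\in[0,1]$, and $|t_1-t_1'|\le\rho$. At all data points and query points we have $\n\omega\le B^{O(1)}$, independently of $\Lambda$ and $\lambda$. Choose $R_1$ so that $\n\omega^2\le\rho R_1^2/2$ at these points. Define
$$\mathcal U:=\Big\{u\ \Big|\ \n{t-t^*}\le\tfrac12+\rho,\ \ E(u)=\nu'(\omega)\text{ for a grid vector with }\n\omega\le R_1+1\Big\}.$$
Note that $U\subseteq\mathcal U$.

\begin{lem}\label{lem:penalty}
The constants $\Lambda$ and $\lambda$ can be chosen so that, for every $u\in\mathcal U$ and every table with $\n T\le B$:
\begin{enumerate}[label=(\alph*)]
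\item if $V^*\ne0$ at $u$, then $\Phi_T(q(u))\ge1/2$;
\item if $V^*=0$ at $u$, then $|\Phi_T(q(u))-\Phi_T(q)|\le3/(4B)$ for some $q\in\Gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
On $\mathcal U$, the vectors $z_0$ and $x-t_1b$ are integral and have norm $B^{O(1)}$, independently of $\Lambda$ and $\lambda$. We can therefore choose $\Lambda$ so that always
$$\big|\tilde r_0+\langle\tilde s,T(x,g\tilde r')\rangle\big|\le\Lambda-1 .$$
Let $\bar u$ have the same $(t,z_0,x)$ as $u$, and satisfy $z_j=\varphi_j$ for all $j$, so that \eqref{eq:output} holds at $\bar u$.

If $V^*\ne0$, then $\n{V^*}\ge1$. Indeed, either $a\notin\mathcal A$ and $\n{V(a)}\ge1$, or $a\in\mathcal A$ and $V^*$ is integral. In this case $\Phi_T(q(\bar u))\ge1$. If $V^*=0$, then $a\in\mathcal A$ and $q(\bar u)=q(a,t_1)$ with $t_1\in[-\rho,1+\rho]$, so \eqref{eq:rho} applies.

Finally, $\n{z_j-\varphi_j}\le B^{O(1)}\lambda$ at $u$. Induction over the $J$ layers gives $\n{u-\bar u}\le B^{O(1)}\lambda$ for $\lambda\le1$. We choose $\lambda$ so that $|\Phi_T(q(u))-\Phi_T(q(\bar u))|\le1/(4B)$.
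\end{proof}

Applying (a) with $T=0$ gives $r_0\ge1/2$ on $U$. By \eqref{eq:solve},
\begin{equation}\label{eq:M0}
\n{M_0(u)},\ \n{M_0(u)^{-1}}\le B^{O(1)}\qquad(u\in U).
\end{equation}
Consequently $S$ consists of $n^{O(1)}$ rational points of norm $B^{O(1)}$, and can be listed in polynomial time. Choose $R_2$ so that $\n{(z_0,x,z_1,\dots,z_J,v)}^2\le\rho R_2^2/2$ at all data points and query points. Let $\mathcal D$ be the ellipsoid
$$\frac{\n{t-t^*}^2}{(\frac12+\rho)^2}+\frac{\n\omega^2}{R_1^2}+\frac{\n{(z_0,x,z_1,\dots,z_J,v)}^2}{R_2^2}\le1 .$$
The left-hand side is at most $1/16+\rho\le1/4$ at data points, and at most $(1+2\rho)^{-2}+\rho\le1$ at query points.

We identify $\mathcal D$ with $D^n$ by translating and rescaling the coordinates. Then $S$ becomes a data set, and all query points lie in $D^n$. This identification changes $C^1$--norms, $C^2$--norms and $\delta$ by factors $B^{O(1)}$, so we continue to work in the original coordinates.

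\section{Conditioning and Rigidity}

\subsection{A Dimension-Free Bound on the Condition Number}

\begin{proof}[Proof of Theorem \ref{thm:real}(i)]
We know that $F_T$ vanishes on $S$. The maps $\chi$ and $\nu$ vanish at the origin and act on disjoint blocks of bounded size, so $\n\chi_*,\n\nu_*=O(1)$. Hence $F_T$ has $C^2$--norm $B^{O(1)}$ on $\mathcal D$. It remains to find $\beta=B^{-O(1)}$ such that $\sigma_{\min}(\Jac F_T)\ge B^{-O(1)}$ at every point $(u,v,\omega)\in\mathcal D$ where $\n{F_T}\le\beta$.

\step{I} The roots of $\chi$ are simple, so $\dist(y,\{0,\dots,d-1\})\le C_d|\chi(y)|$ for all real $y$. Thus $\omega$ is within $C_d\beta$ of a grid vector $\hat\omega$. For small $\beta$ we have $\n{\hat\omega}\le R_1+1$, and $|\chi'(\omega_j)|\ge1/2$ for all $j$.

Let $\hat u\in\mathcal U$ have the same $t$ as $u$, and satisfy $E(\hat u)=\nu'(\hat\omega)$. Since $\n{E(u)-E(\hat u)}\le B^{O(1)}\beta$, solving block by block gives $\n{u-\hat u}\le B^{O(1)}\beta$. By Lemma \ref{lem:penalty} and the hypothesis on $T$, we have $|\Phi_T(q(\hat u))|\ge1/(4B)$. For a suitable $\beta$ it follows that $|\Phi_T(q(u))|\ge1/(8B)$, and then \eqref{eq:solve} gives $\n{M_T(u)^{-1}}\le B^{O(1)}$.

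\step{II} The Jacobian of $F_T$ with respect to $(\omega,z_0,x,z_1,\dots,z_J,v)$ is square and block lower triangular, with diagonal blocks
$$\operatorname{diag}\chi'(\omega_j),\quad I,\quad I,\quad\lambda^{-1}I,\ \dots,\ \lambda^{-1}I,\quad M_T(u).$$
There are $O(1)$ blocks, all of norm $B^{O(1)}$, and the diagonal ones have inverses of norm $B^{O(1)}$. The inverse of the whole matrix therefore has norm $B^{O(1)}$. Adding the columns of $t$ does not decrease $\sigma_{\min}$.
\end{proof}

\subsection{The Equations of the Data Set}
Let $W$ be the linear span of the components of $F_0$ and of the monomials $x^{(1)}_{j_1}\cdots x^{(d-1)}_{j_{d-1}}\xi_{j_d}$. All elements of $W$ vanish on $S$. The converse holds in a stable form.

\begin{prop}[Rigidity]\label{prop:rigid}
For every polynomial $f$ of degree at most $d$ there is $\tilde f\in W$ such that
$$|f-\tilde f|\le(nB)^{O(1)}\max_{y\in S}|f(y)| .$$
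\end{prop}
\begin{proof}
As before, call a number small if it is bounded by the right-hand side, for a suitable exponent.

\step{I} Each component of $F_0$ contains exactly one of the monomials $\omega_j^d$ and $\pi_{i,1}$, and each of these monomials occurs in exactly one component. After subtracting an element of $W$, we may assume that none of them occurs in $f$. They have degree $d$, so $f(u,v,\cdot)$ is then reduced for every $(u,v)$. Write $f=\sum_\alpha f_\alpha(u,v)\omega^\alpha$. By Lemma \ref{lem:slice}, every $f_\alpha$ is small at every pair $(u,v)$ satisfying \eqref{eq:data}.

\step{II} These pairs include $U\times\{0\}$, and $U$ is a tower. By Lemma \ref{lem:tower}, all monomials of $f$ that do not involve $v$ have small coefficients.

Fix $j\le d-1$. The pairs \eqref{eq:data} also include all those with $u\in U$, $x^{(j)}=0$, and $v\in M_0(u)^{-1}\Sigma$. By \eqref{eq:M0}, these form a tower in the subspace $x^{(j)}=0$. Hence all monomials that do not involve $x^{(j)}$ have small coefficients.

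A remaining monomial involves each of the $d$ blocks $x^{(1)},\dots,x^{(d-1)},v$. Thus, up to small coefficients, $f$ is a $d$--linear form $X(x,v)$.

\step{III} Take $u\in U$ with $z_0=0$, $x=(e_{j_1},\dots,e_{j_{d-1}})$, and $z_j=\varphi_j$ for all $j\geq1$. Since $g=0$, we have $r'=0$, so the middle block of $M_0(u)v$ equals $\xi$. Among the pairs \eqref{eq:data} with this $u$ and with $\xi=0$, the vector $(\zeta,\eta)$ therefore ranges over a tower. Hence the linear form $X(x,(\zeta,0,\eta))$ has small coefficients. As $j_1,\dots,j_{d-1}$ were arbitrary, only the terms of $X$ involving $\xi$ can fail to be small, and these belong to $W$.
\end{proof}

In particular, the matrix of the quadratic form $f\mapsto|S|^{-1}\sum_{y\in S} f(y)^2$ in the monomial basis has kernel $W$, and its other eigenvalues are at least $(nB)^{-O(1)}$. The spectral localization of \cite[Section 8]{Tamai} thus confines the search to a thin tube around $W^{n-l}$. The difficulty of our instances lies inside that subspace.

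\begin{proof}[Proof of Theorem \ref{thm:real}(ii)]
Let $P$ define $Z$, with $\n P_{C^2}=1$ and $\delta(P)\ge1/k'$. By \eqref{eq:basic}, $\n P\le\sqrt{|S|\Risk(Z)}$ on $S$. Proposition \ref{prop:rigid}, applied to each component, gives $\tilde P\in W^{n-l}$ with
$$\|P-\tilde P\|_{C^1}\le(nB)^{O(1)}\sqrt{\Risk(Z)}<\frac1{k'},$$
provided that $C$ is large enough. By \eqref{eq:basic} again, $\tilde P$ is regular.

Put $F':=(\chi(\omega),E(u)-\nu'(\omega))$. By the definition of $W$, there are constant matrices $G_1,G_2$ and a polynomial matrix $X(x)$, whose $\zeta$--column is zero, such that
$$\tilde P=G_1F'+G_2\big(M_0(u)v-\nu''(\omega)\big)+X(x)v .$$
The matrix $M_0(u)$ depends only on $(s,r)$. We define
$$\Phi(x,s,r):=\det\big[\,G_1\ \big|\ G_2M_0+X(x)\,\big],$$
which is a determinant of order $n-l$. The vector $r$ enters only through the $\zeta$--column $G_2(r_0,-r',0)$, so $\Phi$ is homogeneous linear in $r$.

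Every query point is a zero of $\tilde P$ in the disk. At such a point $v=0$ and $\Jac\nu''=0$, so the differential of $\tilde P$ equals
$$G_1\,dF'+\big(G_2M_0+X(x)\big)\,dv .$$
By regularity it is surjective, and therefore $\Phi(q(u))\ne0$. Every element of $\Gamma$ is of the form $q(u)$ for a query point.
\end{proof}

\bigskip
\begin{center}{\Large\bf Part II}\\[0.2cm]{\large Encoding and Complexity Bounds}\end{center}
\addcontentsline{toc}{part}{Part II: Encoding and Complexity Bounds}

\section{From Constraint Systems to Data Sets}

A \emph{memory} is a finite set $I$ of cells. Each cell $i$ has an address $j(i)\in[m]^d$ and a rational unit vector $w_i\in\R^m$, and distinct cells with the same address have orthogonal vectors. For $j\in[m]^d$, write $e_j=(e_{j_1},\dots,e_{j_d})$. A map $\sigma:I\to\R$ is stored in the table defined by
$$T_\sigma(e_j):=\sum_{i:\,j(i)=j}\sigma(i)\,w_i,\qquad\text{so that}\qquad\langle w_i,T_\sigma(e_{j(i)})\rangle=\sigma(i).$$

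\begin{defn}
Let $H=2^L\le B$, with $1\le L\le m$. A \emph{constraint system} is a set $\mathcal F\subseteq I^3\times\{0,\dots,H-1\}^3$ of forbidden pairs $(\mathbf i,\beta)$. A \emph{solution} consists of three maps $\sigma_p:I\to\{0,\dots,H-1\}$ such that $(\sigma_1(i_1),\sigma_2(i_2),\sigma_3(i_3))\ne\beta$ for every forbidden pair.

A \emph{presentation} of $\mathcal F$ is a recognized set of certificates with a surjection onto $\mathcal F$, together with a circuit that computes from each certificate the data $e_{j(i_p)},w_{i_p},\beta_p$ $(p=1,2,3)$ of its image.
\end{defn}

We code an element $j$ of a finite range \emph{in unary} by the vector $e_j$. Among integer vectors, $0/1$ vectors are characterized by the equations $a_j^2-a_j=0$, and unary codes by these together with $\n a^2-1=0$. These maps have $\n\cdot_*=O(1)$, and we include them in every recognizing circuit without further mention.

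\begin{prop}\label{prop:encode}
There is a constant $C$ such that, from a presentation of a constraint system and an integer $n\ge Cm$, one can compute in polynomial time a data set $S\subseteq\R^n$ with the following properties:
\begin{enumerate}[label=(\roman*)]
\item if there is a solution with $\n{T_{\sigma_p}}\le B$ for $p=1,2,3$, then $S$ is contained in a member of $\Hyp(l,d,B^C)$;
\item if there is no solution, then $\Risk(Z)>(nB)^{-C}(k')^{-2}$ for every $k'$ and every $Z\in\Hyp(l,d,k')$.
\end{enumerate}
\end{prop}
\begin{proof}
We apply Theorem \ref{thm:real} with $3m$ and $B^5$ in place of $m$ and $B$.

\step{I} Split each of the vectors $x^{(1)},\dots,x^{(d-1)},s,r'\in\R^{3m}$ into three parts, indexed by $p$. Let $\mathbf i\in I^3$, let $Q\subseteq[3]$, and let $\theta(Y)=\theta_0+\sum_p\theta_pY_p$ be an affine function on $\R^3$. We define a query $q(\mathbf i,Q,\theta)$ as follows. Put $r_0=\theta_0$ and, writing $j(i_p)=(j_1,\dots,j_d)$,
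$$r'_p=\theta_pe_{j_d},\qquad(x_p,s_p)=\begin{cases}\big((e_{j_1},\dots,e_{j_{d-1}}),\,w_{i_p}\big),&p\in Q,\\0,&p\notin Q.\end{cases}$$
For a fixed $\mathbf i$, let $[\theta,\theta']$ denote the segment from $q(\mathbf i,[3],\theta)$ to $q(\mathbf i,[3],\theta')$. Put $\tau=1/(6H^2)$ and $\ell(Y)=Y_1+HY_2+H^2Y_3$. For every $(\mathbf i,\beta)\in\mathcal F$, every $h\in\{0,\dots,H-1\}$, and every $p$, we include in $\Gamma$:
\begin{enumerate}[label=(\alph*)]
\item the segments $[1,\,Y_p+\tau]$ and $[1,\,H-1+\tau-Y_p]$;
\item the segment $[Y_p-h-\tau,\ Y_p-h-1+\tau]$;
\item the segments from $q(\mathbf i,[3],\theta)$ to $q(\mathbf i,\{p\},\theta)$, for $\theta=1$ and for $\theta=Y_p-h-\frac12$;
\item the segment $[\ell(Y-\beta)-\frac12,\ \ell(Y-\beta)+\frac12]$.
\end{enumerate}
There are sixteen types of segments. A segment is coded by a certificate, the binary digits of $h$, and its type in unary. The set of these codes is recognized, and the endpoints are computed from a code by a circuit. We have therefore defined a query family.

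\step{II} Given a solution as in (i), let $T$ act as $T_{\sigma_p}$ on the $p$--th parts. Then $\n T\le\sqrt3B$, and
$$\Phi_T(q(\mathbf i,[3],\theta))=\theta\big(\sigma_1(i_1),\sigma_2(i_2),\sigma_3(i_3)\big).$$
Hence $|\Phi_T|\ge\tau$ on (a) and (b). On (c), the function $\Phi_T$ is constant, because $r'_{p'}=0$ for $p'\ne p$, and its absolute value is at least $1/2$. On (d) we also have $|\Phi_T|\ge1/2$, because $\ell$ takes distinct integer values on $\{0,\dots,H-1\}^3$. Since $\tau\ge B^{-5}$, Theorem \ref{thm:real}(i) proves (i).

\step{III} To prove (ii), we show that a polynomial $\Phi$ as in Theorem \ref{thm:real}(ii) produces a solution. Let $\mathbf i$ occur in $\mathcal F$. The map $\theta\mapsto\Phi(q(\mathbf i,[3],\theta))$ is linear, and by (a) it does not vanish at $\theta=1$. So there is a point $Y(\mathbf i)\in\R^3$ such that
\begin{equation}\label{eq:decode}
\theta(Y(\mathbf i))=\frac{\Phi(q(\mathbf i,[3],\theta))}{\Phi(q(\mathbf i,[3],1))}\qquad\text{for all }\theta .
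\end{equation}
By (a), $-\tau<Y_p(\mathbf i)<H-1+\tau$. By (b), $Y_p(\mathbf i)$ avoids all the intervals $[h+\tau,h+1-\tau]$. It is therefore within $\tau$ of an element of $\{0,\dots,H-1\}$.

This element is determined by the signs of \eqref{eq:decode} for the functions $\theta=Y_p-h-\frac12$. By (c), replacing $[3]$ with $\{p\}$ changes the sign of neither the numerator nor the denominator. After this replacement, both queries depend only on $p$, $i_p$, and $h$. The element thus depends only on $p$ and $i_p$, and we call it $\sigma_p(i_p)$. We set all values not defined in this way to $0$.

If $(\sigma_p(i_p))_p=\beta$ for a forbidden pair, then $|\ell(Y(\mathbf i)-\beta)|\le3H^2\tau=1/2$, and $\Phi$ vanishes somewhere on (d). This is impossible, so the maps $\sigma_p$ form a solution.
\end{proof}

The proposition is applied to testers in the following way. Suppose that $k\ge B^C$, and give a $\gamma$--tester the set $S$ and the tolerance
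\begin{equation}\label{eq:eps}
\varepsilon:=(nk)^{-C-3\gamma},
\end{equation}
where we take $C$ to be an integer. In case (i), statement (B) is false, and the tester returns (A). In case (ii), statement (A) is false, and the tester returns (B).

\section{Lower Bounds}

\subsection{Large Condition Number}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $I=[m]^{d+1}$. The cell $(j_1,\dots,j_{d+1})$ has address $(j_1,\dots,j_d)$ and vector $e_{j_{d+1}}$. Put
$$L_0:=3(d+2)\lceil\log_2(m+1)\rceil+3,$$
let $L_0\le L\le m$, and consider a pattern list of size $N\le m^{d+1}\lfloor L/L_0\rfloor$.

\step{I} Identify the elements of $[N]$ with distinct pairs formed by a cell and a bit position in $[L]$. A pattern is then a \emph{record} of $3(d+2)$ numbers in $[m]$ and three bits, and occupies $L_0$ bits. Forbid $(\mathbf i,\beta)$ if some record names the cells $i_1,i_2,i_3$, and its three bits equal the bits of $\beta_1,\beta_2,\beta_3$ in the positions that it names. This constraint system has a solution exactly when the list is satisfiable. Every solution satisfies $\n{T_{\sigma_p}}\le2^Lm^{d+1}$.

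\step{II} Pack the records into words of $L$ bits, with one word for each cell and $\lfloor L/L_0\rfloor$ records in each word, repeating records if necessary. This defines a map $\mu:I\to\{0,\dots,2^L-1\}$. A certificate consists of:
\begin{itemize}
\item a cell $(j_1,\dots,j_{d+1})$ with each coordinate in unary, and the $L$ bits of a word;
\item the position of a record in this word, in unary;
\item the $3(d+2)$ numbers of a record, each in unary;
\item the binary digits of $\beta_1,\beta_2,\beta_3$.
\end{itemize}
Its length is $O(m)$, since $L\le m$.

Its validity is expressed by $O(1)$ further equations. First, the value of the word, which is linear in its bits, must equal $\langle e_{j_{d+1}},T_\mu(e_{j_1},\dots,e_{j_d})\rangle$. Second, each field of the selected record is bilinear in the bits of the word and the code of the position. It must equal either the corresponding number, which is linear in its unary code, or the designated bit of $\beta_p$, which is bilinear in the certificate. All these equations have integer coefficients, so a violated one has absolute value at least $1$. We obtain a presentation with $B=(m2^L)^{O(1)}$.

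\step{III} By Proposition \ref{prop:encode} and \eqref{eq:eps}, there is a constant $C_1$ such that one call to a $\gamma$--tester decides satisfiability whenever $n\ge C_1m$ and $k\ge(m2^L)^{C_1}$. Given $n$, put
$$m=\lfloor n/C_1\rfloor,\qquad L=\min\Big\{m,\Big\lfloor\frac{\log_2k(n)}{2C_1}\Big\rfloor\Big\}.$$
If $C_0$ and $n$ are large, both conditions hold and $L\ge L_0$. We can then treat all lists of size at most
$$N(n):=m^{d+1}\lfloor L/L_0\rfloor=\Theta(n^{d+1}\kappa/\log n).$$
Given a list of large size $N$, take the least such $n$ with $N(n)\ge N$. The growth assumption on $k$ gives $N(n)=O(N(n-1))=O(N)$. The input of the tester is computed in time polynomial in $N$. A running time $2^{o(n^{d+1}\kappa/\log n)}$ would therefore contradict Lemma \ref{lem:sat}.
\end{proof}

The set $\Gamma$ may consist of exponentially many segments, although $S$ has polynomial size. This accounts for the second quantifier in the last part of the theorem.

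\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
It is $\Sigma_2^p$--hard to decide $\exists\sigma\,\forall y\,\psi(\sigma,y)$ for a 3-DNF formula $\psi$ \cite{Stockmeyer}. Write its terms as $\alpha_j(\sigma)\wedge\beta_j(y)$, and introduce a new Boolean unknown $\sigma'_j$ for each term. The sentence is true exactly when the following inequalities have a $0/1$ solution $Y=(\sigma,\sigma')$:
$$\sigma'_j\le\text{each literal of }\alpha_j,\qquad\sum_j\beta_j(y)\,\sigma'_j\ge1\quad\text{for every Boolean }y.$$
After padding, both $Y$ and $y$ have length $m$. Each inequality has the form $\theta(Y)\ge0$ with coefficients in $\{0,\pm1\}$.

Fix $x=(e_1,\dots,e_1)$ and $s=e_1$, and identify $r$ with the affine function $r_0+\langle r',Y\rangle$. With $\tau=1/(2m)$, take the segments
$$[1,\theta+\tfrac12],\qquad[1,Y_j+\tau],\qquad[1,1+\tau-Y_j],\qquad[Y_j-\tau,Y_j-1+\tau]$$
for all these $\theta$ and all $j$. They are coded by $y$ and one unary index, and form a query family with $B=m^{O(1)}$.

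A $0/1$ solution $Y$ gives the table $T(x,\xi)=x_1^{(1)}\cdots x_1^{(d-1)}\langle Y,\xi\rangle e_1$, which satisfies $|\Phi_T|\ge\tau$ on $\Gamma$. Conversely, as in \eqref{eq:decode}, a polynomial $\Phi$ gives a point $Y$ with all $\theta(Y)>-1/2$, whose coordinates are within $\tau$ of $\{0,1\}$. At the nearest $0/1$ vector, every $\theta$ is an integer greater than $-1$, so this vector is a solution. Theorem \ref{thm:real} and \eqref{eq:eps} complete the reduction.
\end{proof}

\subsection{Constant Condition Number}

\begin{proof}[Proof of Theorem \ref{thm:const}]
We use memories with $I\subseteq[m]^d$, $j(i)=i$, and
\begin{equation}\label{eq:sep}
\langle w_i,w_{i'}\rangle\le\tfrac12\qquad\text{for }i\ne i'.
\end{equation}
A pattern list of size $N\le|I|$ is a constraint system with $H=2$, once $[N]$ is identified with a subset of $I$. We also label the patterns by distinct cells.

\step{I} Each pattern shares an index, in the same position, with at most $24$ others. We can therefore color the patterns with $O(1)$ colors so that two patterns of the same color have the same $\beta$ and differ in all three positions. For a color $\alpha$ and a position $p$, define a table by
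$$T_{\alpha,p}(e_j):=\begin{cases}w_i,&\text{if the pattern labeled $i$ has color $\alpha$ and index $j$ in position $p$},\\0,&\text{if there is no such pattern.}\end{cases}$$
A certificate consists of a color $\alpha$ and of $i_1,i_2,i_3\in[m]^d$, with every coordinate in unary. It has $3d+1$ ones. By \eqref{eq:sep}, the two numbers
$$2-2\big\langle T_{\alpha,1}(e_{i_1}),T_{\alpha,p}(e_{i_p})\big\rangle,\qquad p=2,3,$$
vanish if $(i_1,i_2,i_3)$ is the triple of a pattern of color $\alpha$, and otherwise one of them is at least $1$. A circuit computes them by evaluating all $O(1)$ tables and selecting with the code of $\alpha$. The color determines $\beta$, and $w_{i_p}=T_{\mathbf 1}(e_{i_p})$, where $\mathbf 1$ is the constant map. Hence we have a presentation with $B=O(1)$, provided that
\begin{equation}\label{eq:norms}
\n{T_{\mathbf 1}}\le C_2,\qquad\n{T_{\alpha,p}}\le C_2\quad\text{for all }\alpha,p,
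\end{equation}
for a constant $C_2$. To apply Proposition \ref{prop:encode}(i), we also need $\n{T_{\sigma_p}}\le C_2$ for some solution. All these tables send $e_j$ to $w_{\iota(j)}$ or to $0$, for a partial injection $\iota$.

\step{II} Let $m=N$, let $I$ be the diagonal of $[m]^d$, and put $w_{(j,\dots,j)}=e_j$. Then \eqref{eq:sep} holds, and all the tables above have norm at most $1$. Proposition \ref{prop:encode} and \eqref{eq:eps} give a polynomial-time reduction for every fixed $k\ge k_0:=B^C$. This proves NP-hardness.

\step{III} Now let $m$ be the least perfect square with $m^d\ge N$, and let $I=[m]^d$. Choose $w_i\in m^{-1/2}\{\pm1\}^m$, where the $m^{d+1}$ signs are uniform and $2m$--wise independent. Such signs are given by an explicit sample space of size $2^{O(m\log m)}$ \cite{ABI}. Each inner product in \eqref{eq:sep} involves only $2m$ signs. By Hoeffding's inequality, \eqref{eq:sep} fails with probability at most $m^{2d}e^{-m/8}$.

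Let $T$ be the table of a fixed partial injection, and let $y_0,\dots,y_d$ be unit vectors. Then $\sqrt m\,\langle y_0,T(y_1,\dots,y_d)\rangle$ is a linear combination of distinct signs, whose coefficient vector has norm at most $1$. By Khintchine's inequality, its moment of order $2m$ is at most $(2m)^m$. Thus
$$\mathbb P\big(|\langle y_0,T(y_1,\dots,y_d)\rangle|>C_2/2\big)\le(8/C_2^2)^m .$$
The unit sphere has a $1/(2d+2)$--net with at most $(4d+5)^m$ points, and $\n T$ is at most twice the maximum of this form over the net. For a large constant $C_2=C_2(d)$, a union bound gives $\mathbb P(\n T>C_2)\le2^{-m}$. Consequently, if $m$ is large and the list has a solution, then some point of the sample space satisfies \eqref{eq:sep}, \eqref{eq:norms}, and the three bounds $\n{T_{\sigma_p}}\le C_2$ for that solution.

\step{IV} Enumerate the sample space, and discard the points violating \eqref{eq:sep} or \eqref{eq:norms}. By Theorem \ref{thm:QE}, each check takes time $2^{O(m)}$. For every remaining point, construct $S$ with $n=O(m)$ and call the tester, enlarging $k_0$ if necessary. If the list is unsatisfiable, every call returns (B). If it is satisfiable, some call returns (A). A running time $2^{o(n^d)}$ would decide satisfiability in time
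$$2^{O(m\log m)}\,2^{o(m^d)}=2^{o(N)},$$
where we used $d\ge2$. Under ETH this contradicts Lemma \ref{lem:sat}.
\end{proof}

\section{Matching Upper Bounds}

We use the following results of Tamai \cite[Theorem 4.1.1 and Corollary 4.2.1]{Tamai}, with the constants given in their proofs. There is a universal constant $C_3$ such that, if $\n P_{C^2}=1$, $K(P)\le k$, and $\n y\le1/2$, then:
\begin{enumerate}[label=(T\arabic*)]
\item if $\n{P(y)}^2\le1/(C_3k^4)$, then $P$ has a zero in the interior of $D^n$;
\item if $P$ has such a zero, then $\dist(y,Z(P)\cap D^n)^2\le C_3k^4\n{P(y)}^2$.
\end{enumerate}

\begin{prop}\label{prop:upper}
For every $k\ge2$, in time $\min\{nk,2^n\}^{O(n^{d+1})}$ one can either certify (B), or certify that some $Z\in\Hyp(l,d,4k)$ has $\Risk(Z)\le C_4k^6\varepsilon$. Here $C_4$ is universal.
\end{prop}
\begin{proof}
Put $\mathcal E(P):=|S|^{-1}\sum_{y\in S}\n{P(y)}^2$. Call $P$ \emph{feasible} if
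$$\n P_{C^2}\le1,\qquad\delta(P)\ge1/k,\qquad\mathcal E(P)\le\varepsilon,$$
and \emph{weakly feasible} if this holds with $2$ and $1/(2k)$ in the first two bounds.

\step{I} If no system is feasible, then (B) holds by \eqref{eq:basic}. Suppose that $P$ is weakly feasible. Since $\n P_{C^2}\ge\delta(P)$, its normalization has condition number at most $4k$ and satisfies $\mathcal E\le4k^2\varepsilon$. If $4k^2\varepsilon\le1/(C_3(4k)^4)$, then (T1) and (T2) give the second alternative with $C_4=4^5C_3$. Otherwise $C_4k^6\varepsilon\ge1$, and a coordinate subspace gives it. It therefore suffices to certify either that no system is feasible or that some system is weakly feasible.

\step{II} Bounds on $\n P_{C^2}$ and $\delta(P)$ are universal statements about a point of $D^n$ and $O(1)$ unit vectors. The existence of a feasible system is thus a sentence with $O(n^{d+1})$ existential and $O(n)$ universal variables, involving $O(1)$ polynomials of bounded degree. Theorem \ref{thm:QE} decides it in time $2^{O(n^{d+2})}$.

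\step{III} Alternatively, the coefficients of a feasible system are $O(1)$. Cover their range by $(nk)^{O(n^{d+1})}$ rational cubes of $C^2$--diameter at most $1/(4k)$. Retain a cube if its center satisfies $\n P_{C^2}\le5/4$ and $\delta(P)\ge3/(4k)$, which is checked in time $2^{O(n)}$. Minimize the convex quadratic function $\mathcal E$ over each retained cube, in polynomial time \cite{KTK}. If some minimum is at most $\varepsilon$, its minimizer is weakly feasible. Otherwise no system is feasible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and Corollary \ref{cor:exact}]
The first statement follows from Proposition \ref{prop:upper}, since $k\ge n$. For the upper bound in the corollary, apply Step II to the conditions $\mathcal E(P)=0$ and $\delta(P)>0$. For the lower bound, use the reduction of Theorem \ref{thm:main}(ii) with $k=\max\{2^n,n^{C_0}\}$. By Proposition \ref{prop:encode}, the data set lies on a regular complete intersection if the list is satisfiable. If it is not, the data set has positive risk with respect to every regular complete intersection of dimension $l$ and degree at most $d$.
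\end{proof}

Finally, the exponent in Corollary \ref{cor:exact} is due to the requirement of a regular complete intersection. Suppose that we only ask whether $S$ lies on a real algebraic set of dimension at most $l$, defined by any number of equations of degree at most $d$. The smallest set defined in degree at most $d$ and containing $S$ is found by linear algebra, and is the zero set of one sum of squares. Its dimension exceeds $l$ exactly when one of its coordinate projections to $\R^{l+1}$ contains a ball. By Theorem \ref{thm:QE}, this is decided in time $2^{O(n)}$.

\end{document}
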